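# Greedy After Lifting: Improved Lower-Order Terms for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric uncapacitated facility location problem we open some of $m$ facilities so as to minimize the opening costs plus the distances from unit-demand clients to their nearest open facilities. Guha and Khuller gave a 2.408-approximation and showed that every constant factor below $\alpha_*=1.463\ldots$ is hard to achieve. Recent work has reached this threshold. The best known factor is $\alpha_*-\Omega(m^{-1/2})$, and the integrality gap of the standard linear program is $\alpha_*-\Theta(m^{-1/2})$. We give a deterministic polynomial time algorithm with factor $\alpha_*-\Omega((m\log m)^{-1/3})$. It samples facilities from a lifted linear program and then applies greedy improvement. We show that the exponent $1/3$ is best possible for this lifted program. We also prove that the factor $\alpha_*-(\log m)^{-t}$ is NP-hard for every fixed $t>0$. For every fixed $0<\eta<1$, the factor $\alpha_*-2^{-(\log m)^{1-\eta}}$ cannot be achieved in polynomial time unless NP has quasi-polynomial time algorithms.

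## 1. INTRODUCTION

An instance of the metric *uncapacitated facility location problem* (UFL) consists of a set $F$ of $m$ facilities and a set $D$ of $n$ clients in a metric space. Opening facility $i$ costs $f_i$, and serving client $j$ from $i$ costs their distance $c_{ij}$. We must open a nonempty set of facilities and serve all clients at minimum total cost. Throughout the paper each client has unit demand. Clients may share a location, so integer demands written in unary are covered.

A $\rho$-approximation algorithm runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum. The first constant factor for UFL, 3.16, is due to Shmoys, Tardos, and Aardal [25]. Guha and Khuller [12] added a greedy improvement phase and obtained 2.408. They also showed that no constant below $\alpha_*$ is achievable unless $NP\subseteq DTIME[n^{O(\log\log n)}]$, where

$$\alpha_*=1+2e^{-\alpha_*}=1.46305\ldots .$$

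The assumption was later weakened to $P\ne NP$ (see [26]). The upper bound fell to $1+2/e$ [9], 1.61 [14], 1.52 [18], 1.5 [4], and 1.488 [15].

In 2026, OpenAI [21] gave a $(1+2/e+\epsilon)$-approximation for $k$-median, building on the iterative rounding of Byrka et al. [5]. As noted in [6], this yields $\alpha_*+\epsilon$ for UFL. The leading constant is therefore settled, and any further progress on the factor must come from a term that vanishes with the size of the instance.

Hajiaghayi, Mahdian, and Mirrokni [13] obtained the factor $\alpha_*-1/(400000\sqrt m)$, which to our knowledge is the best to date. They also proved that the integrality gap of the standard linear program (LP) is at least $\alpha_*-72/\sqrt m$ for $m\geq 64$. Thus no analysis that compares with the value of that LP can improve the order of their second term.

### Outline of Results

Our main result (Theorem 4.6) is a deterministic polynomial time algorithm with approximation factor

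$$\alpha_*-\frac{1}{400\,(m\log m)^{1/3}}$$

for all $m\geq2$, all metrics, and all nonnegative opening costs. For large $m$ this is below the integrality gap of the standard LP. We use a rounding theorem of [13] as a black box. Our algorithm solves linear programs with $O(m^2n^2)$ variables, so it is much slower than the algorithms of that paper.

The idea is as follows. Greedy improvement competes with every fractional solution, and it is not charged for facilities that are already open. We open a random sample $T$ drawn from one fractional solution, and show that there is a second fractional solution, of essentially the same cost, that puts noticeable weight on $T$. A lifted LP supplies, for each facility $h$ in its support, a fractional solution in which $h$ is fully open. We take a small step toward all of these solutions at once, for $h\in T$. The result need not be a convex combination of feasible points. Nevertheless it is almost feasible, unless the lifted LP exposes a solution so concentrated that it overlaps well with its own sample.

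Section 3 limits how large the second term can be. It cannot be $(\log m)^{-t}$ for a fixed $t$ unless $P=NP$. It cannot be $2^{-(\log m)^{1-\eta}}$ for a fixed $0<\eta<1$ unless NP has quasi-polynomial time algorithms.

In Section 5 we show that the lifted LP has integrality gap at least $\alpha_*-O(m^{-1/3})$. Our analysis of it is thus tight up to a factor $O((\log m)^{1/3})$ in the second term. We do not know whether another method can beat the exponent $1/3$.

Several ingredients come from earlier work. Greedy improvement and the guessing of a budget are from [12]. Their combination with cost scaling is from [7, 18], and augmentation by a random sample is used in [13]. Lifting by products of constraints is due to Sherali and Adams [24] and Lovász and Schrijver [16]. The alternative between progress by conditioning and weak correlation is in the spirit of [3], and a trade-off with exponent $1/3$ appears in the Label Cover algorithms of [8]. The main new step is the construction of the second fractional solution in Lemma 4.4.

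## 2. PRELIMINARIES

All input numbers are nonnegative rationals, and $\log$ is to base 2. For nonempty $S\subseteq F$ let

$$f(S)=\sum_{i\in S}f_i,\qquad c(j,S)=\min_{i\in S}c_{ij},\qquad c(S)=\sum_{j\in D}c(j,S).$$

The cost of $S$ is $f(S)+c(S)$, and $OPT$ is the minimum cost.

A *fractional solution* is a feasible point $z=(x,y)$ of the standard LP:

$$\sum_{i\in F}x_{ij}=1\quad(j\in D),\qquad 0\le x_{ij}\le y_i\le 1\quad(i\in F,\ j\in D).$$

We write $f(z)=\sum_i f_iy_i$ and $c(z)=\sum_{i,j}c_{ij}x_{ij}$.

Fix rational budgets $\lambda_f,\lambda_c\ge0$. Let $\mathcal P$ be the set of fractional solutions with $f(z)\le\lambda_f$ and $c(z)\le\lambda_c$. Then $\mathcal P=\{z: g(z)\ge0\text{ for all }g\in\mathcal G\}$, where $\mathcal G$ consists of the affine functions

$$1,\quad y_i,\quad 1-y_i,\quad x_{ij},\quad y_i-x_{ij},\quad \pm\Big(1-\sum_i x_{ij}\Big),\quad \lambda_f-f(z),\quad \lambda_c-c(z).$$

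A *lifted solution* for $(\lambda_f,\lambda_c)$ is a symmetric bilinear form $\langle\cdot,\cdot\rangle$ on the space of affine functions of $z$ such that

$$\langle1,1\rangle=1,\qquad \langle y_i,y_i\rangle=\langle y_i,1\rangle\quad(i\in F),\qquad \langle g,g'\rangle\ge0\quad(g,g'\in\mathcal G).$$

The form need not be positive semidefinite. These are $O(m^2n^2)$ linear conditions on the entries of its matrix, and we call them the *lifted LP*. If $\mathcal P$ contains an integral point $z^*$, then $\langle g,g'\rangle=g(z^*)g'(z^*)$ is a lifted solution.

Given a lifted solution and $g\in\mathcal G$ with $\langle g,1\rangle>0$, define the *conditional solution* $z^g=(x^g,y^g)$ by

$$x^g_{ij}=\frac{\langle g,x_{ij}\rangle}{\langle g,1\rangle},\qquad y^g_i=\frac{\langle g,y_i\rangle}{\langle g,1\rangle}.$$

We write $\bar z=(\bar x,\bar y)$ for the conditional solution of the constant function $1$, so that $g(\bar z)=\langle g,1\rangle$. For a facility $h$ with $\bar y_h>0$, we abbreviate $z^{y_h}$ to $z^h$.

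**LEMMA 2.1.** *Every conditional solution lies in $\mathcal P$. If $\bar y_h>0$, then $y^h_h=1$, and for every $g\in\mathcal G$,*

$$g(z^h)=\begin{cases}g(\bar z)\,y^g_h/\bar y_h&\text{if }g(\bar z)>0,\\ 0&\text{if }g(\bar z)=0.\end{cases}$$

*Proof.* By linearity, $g'(z^g)=\langle g,g'\rangle/\langle g,1\rangle\ge0$ for each $g'\in\mathcal G$. The condition $\langle y_h,y_h\rangle=\langle y_h,1\rangle$ gives $y^h_h=1$.

By symmetry, $\bar y_h\,g(z^h)=\langle g,y_h\rangle$. If $g(\bar z)>0$, this equals $g(\bar z)y_h^g$. Otherwise the nonnegative numbers $\langle g,y_h\rangle$ and $\langle g,1-y_h\rangle$ sum to zero, so both vanish. ∎

Our two lower bounds use *$\{1,3\}$-instances*, as in [12]. In these, each client–facility distance is 1 or 3, and distinct facilities, as well as distinct clients, are at distance 2. Every such assignment of distances is a metric.

**LEMMA 2.2.** *Let $\kappa\ge\alpha_*-1$ and $\rho\ge0$. Suppose that in a $\{1,3\}$-instance every nonempty $S$ with $f(S)=\kappa\mu n$ and $\mu\le3$ leaves at least $(e^{-\mu}-\rho)n$ clients at distance 3. Then $OPT\ge(\alpha_*^2-2\rho)n$.*

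*Proof.* If $\mu>3$, the cost of $S$ is at least $(3\kappa+1)n>\alpha_*^2n$. Otherwise it is at least $((\alpha_*-1)\mu+1+2e^{-\mu}-2\rho)n$. This convex function of $\mu$ is minimized at $\mu=\alpha_*$, where it equals $(\alpha_*^2-2\rho)n$. ∎

## 3. HARDNESS RESULTS

### 3.1. Label Cover and Rectangles

A *Label Cover* instance consists of a bipartite multigraph $(V,W,E)$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma$ of the vertices satisfies $e=(v,w)$ if $\pi_e(\sigma_v)=\sigma_w$. The *value* is the largest fraction of edges satisfied by one labeling. The *size* $N$ is an upper bound on $|V|,|W|,|E|$, and $|\Sigma|$.

We use three known results.

**(A)** For every fixed $a>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $(\log N)^{-a}$ (Dinur and Steurer [10], building on [20]).

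**(B)** For every integer $r\ge1$, a SAT formula of length $L$ can be mapped in time $L^{O(r)}$ to an instance of size $L^{O(r)}$. Its value is 1 if the formula is satisfiable and at most $4^{-r}$ otherwise (the PCP theorem [2] and parallel repetition [23]).

**(C)** For all positive integers $M,d$ and all $0<\epsilon<1$, there is an explicit map $G:\{0,1\}^b\to[M]^d$ with $b=O(\log M+\log d+\log^{3/2}(1/\epsilon))$ and the following property. For every rectangle $R=R_1\times\dots\times R_d$ and uniform $\omega$, the probability that $G(\omega)\in R$ is within $\epsilon$ of $|R|/M^d$ (Lu [17]).

### 3.2. Hardness of the Lower-Order Term

The reduction combines Feige's partition systems [11], applied to projection games as in [19], with the distances of [12]. Our only addition is to keep track of an error that tends to zero.

**THEOREM 3.1.** *Fix $t>0$ and $0<\eta<1$.*

*(i) If UFL has an $(\alpha_*-(\log m)^{-t})$-approximation algorithm for all sufficiently large $m$, then $P=NP$.*

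*(ii) If UFL has an $(\alpha_*-2^{-(\log m)^{1-\eta}})$-approximation algorithm for all sufficiently large $m$, then $NP\subseteq DTIME[2^{(\log n)^{O(1)}}]$.*

*Proof.* Take a Label Cover instance of size $N$ whose value is either 1 or at most $\epsilon^2$, for a small $\epsilon>0$. We may assume that no vertex is isolated. Let $E_w$ be the set of edges at $w\in W$. By (C), choose generators $G_w:\{0,1\}^b\to E_w^{\Sigma}$ with error $\epsilon$ and a common seed length $b$. Fix a rational $\kappa\in[\alpha_*-1,\alpha_*-1+\epsilon]$.

We build a $\{1,3\}$-instance.

- For each $(v,\sigma)\in V\times\Sigma$ there is a facility of cost $\kappa2^b\deg(v)$.
- For each $w\in W$ and each seed $\omega$ there are $|E_w|$ clients of type $(w,\varphi)$, where $\varphi=G_w(\omega)$ is a map from $\Sigma$ to $E_w$. Thus $n=2^b|E|$.
- Such a client is at distance 1 from $(v,\sigma)$ exactly when some edge $e=(v,w)$ has $\varphi(\pi_e(\sigma))=e$.

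Duplicating facilities does not change the optimum, so we may take $m=N^2$. The construction takes time $N^{O(1)}2^{O(\log^{3/2}(1/\epsilon))}$.

*Case a: the value is 1.* Take a labeling that satisfies all edges, and open $(v,\sigma_v)$ for each $v$, at total cost $\kappa n$. A client of type $(w,\varphi)$ is at distance 1 from the facility opened for the $V$-endpoint of the edge $\varphi(\sigma_w)$. Hence $OPT\le(\alpha_*+\epsilon)n$.

*Case b: the value is at most $\epsilon^2$.* Consider a set $S$ of facilities, and let $L_v=\{\sigma:(v,\sigma)\in S\}$. Below, $w$ is the $W$-endpoint of a uniformly random edge. Let $\mu_w$ be the average of $|L_v|$ over the edges $(v,w)\in E_w$, and let $\mu=\mathbf E\,\mu_w$. Then $f(S)=\kappa\mu n$.

For $\tau\in\Sigma$, let $p_{w\tau}$ be the fraction of edges $e=(v,w)\in E_w$ with $\tau\in\pi_e(L_v)$. Then $\sum_\tau p_{w\tau}\le\mu_w$. Let $p_w=\max_\tau p_{w\tau}$, attained at $\tau_w$.

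The mean $\mathbf E\,p_w$ is the fraction of edges $e=(v,w)$ with $\tau_w\in\pi_e(L_v)$. Those with $|L_v|>1/\epsilon$ form at most a $\mu\epsilon$ fraction of $E$, by Markov's inequality. Each of the others is satisfied with probability at least $\epsilon$ if we label $w$ by $\tau_w$ and $v$ by a random member of $L_v$. They therefore form at most an $\epsilon$ fraction of $E$. Thus

$$\mathbf E\,p_w\le(\mu+1)\epsilon .$$

A client of type $(w,\varphi)$ is at distance 3 from $S$ exactly when, for every $\tau$, the edge $e=\varphi(\tau)=(v,w)$ has $\tau\notin\pi_e(L_v)$. These maps $\varphi$ form a rectangle of density $\prod_\tau(1-p_{w\tau})$.

This density is at least $e^{-\mu_w}-p_w$. That is clear if $p_w=1$. Otherwise put $\nu=\mu_w/(1-p_w)$. The inequality $1-p\ge e^{-p/(1-p)}$ shows that the density is at least $e^{-\nu}$, and convexity gives

$$e^{-\mu_w}=e^{-(1-p_w)\nu}\le(1-p_w)e^{-\nu}+p_w\le e^{-\nu}+p_w.$$

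By (C) and Jensen's inequality, the fraction of clients at distance 3 is at least $e^{-\mu}-(\mu+2)\epsilon$. Lemma 2.2 with $\rho=5\epsilon$ gives $OPT\ge(\alpha_*^2-10\epsilon)n$.

Since $(\alpha_*-8\epsilon)(\alpha_*+\epsilon)<\alpha_*^2-10\epsilon$, an algorithm with factor at most $\alpha_*-8\epsilon$ distinguishes the two cases.

For (i), use (A) with $a=2t+2$ and $\epsilon=(\log N)^{-t-1}$. The reduction takes polynomial time, and $8\epsilon\le(\log m)^{-t}$ for large $N$.

For (ii), use (B) with $r=\lceil(\log L)^{2/\eta}\rceil$ and $\epsilon=2^{-r}$. The reduction takes quasi-polynomial time. Here $\log m=O(r^{1+\eta/2})$, so $(\log m)^{1-\eta}=o(r)$. Hence $8\epsilon\le2^{-(\log m)^{1-\eta}}$ for large $L$. ∎

*Remark.* The Projection Games Conjecture [19] implies (A) with soundness $N^{-a}$ for some $a>0$. Under that conjecture, the same reduction excludes the factor $\alpha_*-m^{-a/5}$ unless NP has quasi-polynomial time algorithms.

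## 4. IMPROVED APPROXIMATION ALGORITHM

### 4.1. Background Review

Our initial solution comes from the following theorem, whose proof rests on the comparison inequality of [21]. It is the only result on facility location that we use without proof.

**THEOREM 4.1** (Hajiaghayi, Mahdian, and Mirrokni [13, Theorem 4.1]). *There is a deterministic polynomial time algorithm that, given a UFL instance and any rational fractional solution $z$, returns a solution of cost at most $f(z)+(1+2/e)c(z)$.*

We improve this solution first by sampling and then greedily. The two lemmas that describe these steps are standard (see [7, 12, 13, 18]). We prove them in the form we need.

**LEMMA 4.2.** *Let $S_0\ne\emptyset$, let $z$ be a fractional solution, and let $0\le p\le1$. If $T$ contains each facility $i$ independently with probability $py_i$, then*

$$\mathbf E\,c(S_0\cup T)\le e^{-p}c(S_0)+(1-e^{-p})c(z).$$

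*Proof.* Fix a client $j$, and let $t(r)=\sum_{i:c_{ij}\le r}x_{ij}\in[0,1]$. The probability that $T$ has no facility within distance $r$ of $j$ is at most

$$e^{-pt(r)}\le e^{-p}+(1-e^{-p})(1-t(r)).$$

Integrate over $0\le r<c(j,S_0)$, use $\int_0^\infty(1-t(r))\,dr=\sum_ic_{ij}x_{ij}$, and sum over $j$. ∎

The next procedure is that of Guha and Khuller [12]. A positive number divided by zero counts as infinite.

**GREEDY$(S)$.**

1. **while** some facility $i$ has $c(S)-c(S\cup\{i\})>f_i$ **do**
2. &emsp; add to $S$ such a facility with the largest ratio $(c(S)-c(S\cup\{i\}))/f_i$
3. **return** $S$

**LEMMA 4.3.** *For every nonempty $S$, every fractional solution $\hat z=(\hat x,\hat y)$, and every $q\ge0$, the output of* GREEDY$(S)$ *costs at most*

$$f(S)+q\sum_{i\notin S}f_i\hat y_i+e^{-q}c(S)+(1-e^{-q})c(\hat z).$$

*Proof.* Take any $a>\sum_{i\notin S}f_i\hat y_i$. Define $\psi(t)=t$ for $t\le a$, and $\psi(t)=a+a\ln(t/a)$ for $t>a$. This function is concave, and its tangent at $ae^q$ gives $\psi(t)\le qa+e^{-q}t$ for all real $t$.

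Let $S'$ be the current set, let $t=c(S')-c(\hat z)$, and let $\Delta_i=c(S')-c(S'\cup\{i\})$. Then

$$\sum_{i\notin S'}\hat y_i\Delta_i=\sum_{i,j}\hat y_i\max\{c(j,S')-c_{ij},0\}\ge\sum_{i,j}\hat x_{ij}(c(j,S')-c_{ij})=t.$$

If $t>a$, some facility therefore has $\Delta_i>f_it/a$. The loop continues, and the chosen facility satisfies

$$f_i\le\Delta_i\,a/t\le\psi(t)-\psi(t-\Delta_i).$$

If $t\le a$ and a facility is chosen, then $f_i<\Delta_i=\psi(t)-\psi(t-\Delta_i)$.

So $f(S')+\psi(t)$ never increases, and $\psi(t)=t$ at the end. The final cost is at most $f(S)+\psi(c(S)-c(\hat z))+c(\hat z)$. Apply the tangent bound and let $a$ decrease to $\sum_{i\notin S}f_i\hat y_i$. ∎

### 4.2. The Sampling and Improvement Algorithm

We assume that $m\ge m_0$ for a sufficiently large absolute constant $m_0$. Smaller instances will be solved by enumeration. Set

$$\theta=4\lceil\log m\rceil,\qquad \delta=\frac1{2\lceil(m\theta)^{1/3}\rceil}.$$

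Then

$$\delta^3m\theta\le\tfrac18,\qquad \theta\delta\le1,\qquad \delta=(1-o(1))(32\,m\log m)^{-1/3}.\tag{1}$$

Choose a rational scaling factor $s$, with $O(\log m)$ bits, such that $\gamma=1+\ln s$ satisfies

$$\alpha_*+\delta/42\le\gamma\le\alpha_*+\delta/40.\tag{2}$$

Call a fractional solution *concentrated* if $\sum_if_iy_i^2\ge\delta\lambda_f$.

**ROUND$(\lambda_f,\lambda_c)$.**

1. Find a rational lifted solution for $(\lambda_f,\lambda_c)$. Stop if there is none.
2. If some conditional solution is concentrated, let $z=(x,y)$ be one. Otherwise let $z=\bar z$.
3. Apply Theorem 4.1 to $z$ with opening costs $sf_i$, obtaining $S_0$.
4. Draw independent bits $\xi_i$ with $\Pr[\xi_i=1]=y_i/4$, and let $T=\{i:\xi_i=1\}$.
5. Return GREEDY$(S_0\cup T)$.

Step 4 is made deterministic in the proof of Theorem 4.5, and the full algorithm uses that version.

The budgets are found by trial. The opening cost of an optimal solution is either zero or lies between the least positive $f_i$ and $\sum_if_i$. Its service cost is either zero or lies between the least positive $c_{ij}$ and $n\max c_{ij}$. For each of the two costs, form a list consisting of zero and a geometric sequence with ratio $1+1/m$ that spans the range. The lists have polynomial length.

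**FINAL ALGORITHM.**

1. If $m<m_0$, return the best nonempty subset of $F$.
2. Otherwise run ROUND$(\lambda_f,\lambda_c)$ for every pair of values from the two lists, and return the cheapest solution found.

### 4.3. Proof of Approximation Factor

Fix budgets that admit a lifted solution, and fix the outcome of Steps 1–3. By Lemma 2.1, $z\in\mathcal P$. The next lemma constructs the fractional solution against which GREEDY is measured.

**LEMMA 4.4.** *There are functions $A(\xi)$ and $B(\xi)$ with the following properties.*

*(a) For every outcome $\xi$ there is a fractional solution $\hat z$ with*

$$\sum_{i\notin S_0\cup T}f_i\hat y_i\le A(\xi),\qquad c(\hat z)\le B(\xi).$$

*(b) $\mathbf EA\le(1-\delta/6)\lambda_f$ and $\mathbf EB\le\lambda_c+(\lambda_c+2c(S_0))/m$.*

*(c) The expectations of $A$ and $B$, given the values of any subset of the bits, can be computed exactly in polynomial time.*

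*Proof.* Suppose first that $z$ is concentrated. Take $\hat z=z$, $A=\sum_if_i(1-\xi_i)y_i$, and $B=c(z)$. Then

$$\mathbf EA=f(z)-\tfrac14\sum_if_iy_i^2\le(1-\delta/4)\lambda_f,$$

and the other claims are immediate.

From now on suppose that no conditional solution is concentrated. Then $z=\bar z$ and $\lambda_f>0$.

*The perturbed point.* Let $H=\{h: f_h\bar y_h\ge\lambda_f/(4m)\}$. The facilities outside $H$ contribute at most $\lambda_f/4$ to $f(\bar z)$. Define

$$z'=(x',y')=\bar z+\delta\sum_{h\in H}\Big(\xi_h-\frac{\bar y_h}4\Big)(z^h-\bar z).$$

We have $\mathbf Ez'=\bar z$. Since $z'$ is an affine combination of points of $\mathcal P$, we also have $\sum_ix'_{ij}=1$ for each $j$.

For $i\notin H$, independence gives $\mathbf E[\xi_iy'_i]=\bar y_i^2/4\ge0$. For $i\in H$, independence and $y^i_i=1$ give

$$\mathbf E[\xi_iy_i']=\frac{\bar y_i}4\Big(\bar y_i+\delta\Big(1-\frac{\bar y_i}4\Big)(1-\bar y_i)\Big)\ge\frac{\delta\bar y_i}4,$$

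where we used $\delta\le1/2$. Therefore

$$\mathbf E\sum_if_i(1-\xi_i)y'_i\le f(\bar z)-\frac\delta4\Big(f(\bar z)-\frac{\lambda_f}4\Big)\le\Big(1-\frac{3\delta}{16}\Big)\lambda_f.\tag{3}$$

*Violated constraints.* Let $g\in\mathcal G$. If $g(\bar z)=0$, then $g(z')=0$ by Lemma 2.1, and we set $U_g=0$. If $g(\bar z)>0$, the same lemma gives

$$g(z')=g(\bar z)\Big(1+\sum_{h\in H}X_h\Big),\qquad X_h=\delta\Big(\xi_h-\frac{\bar y_h}4\Big)\Big(\frac{y^g_h}{\bar y_h}-1\Big).$$

The variables $X_h$ are independent and have mean zero. Each is at least $-\delta$. When $\xi_h=1$ this follows from $y^g_h\ge0$, and when $\xi_h=0$ we have $X_h=-\delta(y^g_h-\bar y_h)/4$.

Neither $z^g$ nor $\bar z$ is concentrated, and $1/\bar y_h\le4mf_h/\lambda_f$ on $H$. Hence

$$\sum_{h\in H}\frac{(y^g_h-\bar y_h)^2}{\bar y_h}\le\frac{4m}{\lambda_f}\sum_hf_h\big((y^g_h)^2+\bar y_h^2\big)\le8\delta m.$$

Since $\xi_h$ has variance at most $\bar y_h/4$, it follows from (1) that

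$$\sum_{h\in H}\mathbf EX_h^2\le\frac{\delta^2}4\cdot8\delta m\le\frac1{4\theta}.$$

Define

$$U_g=2^{-\theta}\prod_{h\in H}\big(1-\theta X_h+\theta^2X_h^2\big).$$

By independence,

$$\mathbf EU_g\le2^{-\theta}e^{\theta/4}=(e/16)^{\lceil\log m\rceil}\le m^{-2}.\tag{4}$$

We have $\theta X_h\ge-1$, and $1-u+u^2\ge e^{-u}$ for $u\ge-1$. So $U_g\ge e^{-\theta R}$, where $R=1+\sum_hX_h$. If $R<0$, this is at least $\max\{1,|R|\}$. Thus for every $g\in\mathcal G$ and every outcome, $U_g\geq0$ and

$$g(z')<0\ \Longrightarrow\ U_g\ge1,\qquad\qquad \max\{g(z'),0\}\le g(z')+g(\bar z)U_g.\tag{5}$$

*Restoring feasibility.* Put $\hat y_i=1$ for $i\in S_0$. For the other facilities, let $\hat y_i$ be $y'_i$ truncated to $[0,1]$.

Call client $j$ *intact* if $0\le x'_{ij}\le y'_i$ for all $i$. For an intact client put $\hat x_{ij}=x'_{ij}$. These values are nonnegative and sum to 1, so $\hat x_{ij}\le\min\{y_i',1\}\le\hat y_i$. Assign every other client entirely to its nearest facility in $S_0$. Then $\hat z$ is a fractional solution. Let

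$$A=\sum_if_i\big((1-\xi_i)y'_i+\bar y_iU_{y_i}\big),$$

$$B=\sum_{i,j}c_{ij}\big(x'_{ij}+\bar x_{ij}U_{x_{ij}}\big)+\sum_jc(j,S_0)\sum_i\big(U_{x_{ij}}+U_{y_i-x_{ij}}\big).$$

By (5), $A\ge\sum_{i\notin T}f_i\max\{y'_i,0\}$. Also by (5), each term of the first sum in $B$ is at least $c_{ij}\max\{x'_{ij},0\}$, so that sum pays for the intact clients. The second sum pays for all the others. This proves (a).

By (3) and (4), for $m\ge m_0$,

$$\mathbf EA\le\Big(1-\frac{3\delta}{16}+\frac1{m^2}\Big)\lambda_f\le\Big(1-\frac\delta6\Big)\lambda_f,\qquad \mathbf EB\le\Big(1+\frac1{m^2}\Big)\lambda_c+\frac{2c(S_0)}m.$$

This proves (b).

Finally, $A$ and $B$ are sums of polynomially many terms. Each term is a product of explicit rational-valued functions of single bits. This proves (c). ∎

**THEOREM 4.5.** *Let $m\ge m_0$, and suppose that $(\lambda_f,\lambda_c)$ admits a lifted solution. The bits in Step 4 can be chosen in deterministic polynomial time so that* ROUND *returns a solution of cost at most $(\alpha_*-\delta/100)(\lambda_f+\lambda_c)$.*

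*Proof.* Put $q=\gamma-5/4>0.213$, so that $e^{-q}e^{-1/4}=1/s$. By Lemmas 4.3 and 4.4(a), for every outcome the returned solution costs at most

$$\Phi(\xi)=f(S_0)+\sum_if_i\xi_i+qA+e^{-q}c(S_0\cup T)+(1-e^{-q})B.$$

Step 3 guarantees that

$$sf(S_0)+c(S_0)\le s\lambda_f+(1+2/e)\lambda_c.\tag{6}$$

Write $\lambda=\lambda_f+\lambda_c$. Since $s<2$, (6) gives $c(S_0)\le2\lambda$, and so $\mathbf EB\le\lambda_c+5\lambda/m$. Using Lemma 4.2 with $p=1/4$, then Lemma 4.4(b), and then (6), we obtain

$$\begin{aligned}
\mathbf E\Phi&\le f(S_0)+\frac{c(S_0)}s+\Big(\frac14+q-\frac{q\delta}6\Big)\lambda_f+\Big(1-\frac1s\Big)\lambda_c+\frac{5\lambda}m\\
&\le\Big(\gamma-\frac{q\delta}6\Big)\lambda_f+\big(1+2e^{-\gamma}\big)\lambda_c+\frac{5\lambda}m .
\end{aligned}$$

By (2), both coefficients are below $\alpha_*$:

$$\gamma-\frac{q\delta}6\le\alpha_*+\frac\delta{40}-\frac{0.213\,\delta}6=\alpha_*-0.0105\,\delta,$$

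$$1+2e^{-\gamma}\le\alpha_*-(\alpha_*-1)\big(1-e^{-\delta/42}\big)\le\alpha_*-\frac{0.463\,\delta}{43}\le\alpha_*-0.0105\,\delta.$$

Hence $\mathbf E\Phi\le(\alpha_*-0.0105\,\delta+5/m)\lambda$.

We remove the randomness by using $\Phi$ as a pessimistic estimator [22]. Round the three coefficients $q$, $e^{-q}$, and $1-e^{-q}$ up to rationals, each within a factor $1+1/m$, and call the resulting function $\tilde\Phi$. The quantities they multiply are nonnegative, so $\Phi\le\tilde\Phi\le(1+1/m)\Phi$.

Conditional expectations of $\tilde\Phi$ can be computed exactly in polynomial time. For $A$ and $B$ this is Lemma 4.4(c). For $c(j,S_0\cup T)$, sort the facilities by distance from $j$. The probability that a given facility is the first open one in this order is a product over the bits.

Fix the bits one at a time, never increasing the conditional expectation of $\tilde\Phi$. The resulting outcome satisfies

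$$\Phi(\xi)\le(1+1/m)(\alpha_*-0.0105\,\delta+5/m)\lambda .$$

Since $1/m=o(\delta)$, this is at most $(\alpha_*-\delta/100)\lambda$ for $m\ge m_0$. ∎

**THEOREM 4.6.** *On every metric UFL instance with unit demands and $m\ge2$ facilities,* FINAL ALGORITHM *runs in deterministic polynomial time and returns a solution of cost at most*

$$\Big(\alpha_*-\frac1{400\,(m\log m)^{1/3}}\Big)OPT.$$

*Proof.* For $m<m_0$ the output is optimal, and the stated factor exceeds 1.

For $m\geq m_0$, let $S^*$ be an optimal solution. One of the pairs tried satisfies

$$f(S^*)\le\lambda_f\le(1+1/m)f(S^*),\qquad c(S^*)\le\lambda_c\le(1+1/m)c(S^*).$$

For this pair $\mathcal P$ contains an integral point, so a lifted solution exists. By Theorem 4.5 the output costs at most $(\alpha_*-\delta/100)(1+1/m)OPT$. The stated bound follows for $m\ge m_0$ from (1) and $100\cdot32^{1/3}<320$.

The algorithm makes polynomially many calls to ROUND. Each call solves one LP of polynomial size, examines $O(mn)$ conditional solutions, and performs the polynomial time Steps 3–5. ∎

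## 5. GAP BETWEEN LIFTED AND INTEGRAL SOLUTIONS

It is natural to ask whether a better rounding of the same relaxation could improve the exponent. We show that it cannot.

Define the *lifted value* of an instance as the infimum of $\lambda_f+\lambda_c$ over the budgets that admit a lifted solution. Let $\Gamma(m)$ be the supremum of $OPT$ divided by the lifted value, over instances with $m$ facilities and positive lifted value.

**THEOREM 5.1.** *As $m\to\infty$,*

$$\alpha_*-O(m^{-1/3})\le\Gamma(m)\le\alpha_*-\Omega\big((m\log m)^{-1/3}\big).$$

The instances are random subfamilies of the gap instances in [12]. The lifted solution treats the facilities as pairwise independent, with marginals slightly above the reciprocal of the set size. Anand and Lee [1] use pairwise independence in a similar way in their hardness result for $k$-median.

*Proof.* The upper bound follows from Theorem 4.5.

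For the lower bound, call an affine function *null* if its product under $\langle\cdot,\cdot\rangle$ with every affine function is zero. It suffices to treat $m=\ell^3$ for large integers $\ell$. For other $m$, take $\ell=\lfloor m^{1/3}\rfloor$, add duplicate facilities, and make all their variables null.

*The instance.* There are $n=\ell^5$ clients. Each client $j$ independently picks a uniformly random set $N_j$ of $\ell$ facilities. It is at distance 1 from these and at distance 3 from the rest. Every facility costs $\kappa n/\ell^2$, for a rational $\kappa\in[\alpha_*-1,\alpha_*-1+1/\ell]$.

Two given sets share at least 11 facilities with probability at most $\binom{\ell}{11}(\ell/m)^{11}\le\ell^{-11}$. There are fewer than $\ell^{10}$ pairs. So with probability $1-o(1)$,

$$|N_j\cap N_k|\le10\qquad\text{for all }j\ne k.\tag{7}$$

A fixed set $S$ of size $\mu\ell^2$, with $\mu\le3$, misses $N_j$ with probability at least

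$$\Big(1-\frac{\mu\ell^2}{\ell^3-\ell}\Big)^{\ell}=e^{-\mu}-O(1/\ell).$$

By Hoeffding's inequality, the fraction of sets missed by $S$ falls more than $1/\ell$ below its mean with probability at most $e^{-2\ell^3}$. There are at most $2^{\ell^3}$ sets $S$. We may therefore fix an instance that satisfies (7) and the hypothesis of Lemma 2.2 with $\rho=O(1/\ell)$. For this instance,

$$OPT\ge(\alpha_*^2-O(1/\ell))\,n.$$

*The lifted solution.* Put

$$p=\frac1{\ell-10},\qquad \epsilon=p-\frac1\ell,\qquad a=\frac{\epsilon}{\ell-1},\qquad K=mp+\ell.$$

For large $\ell$ we have $2a\le p^2\le\epsilon$ and $a\le p\epsilon\le 1/\ell$. Take $\lambda_c=n$ and $\lambda_f=K\kappa n/\ell^2$. Since $K=\ell^2(1+O(1/\ell))$, we get $\lambda_f+\lambda_c=(\alpha_*+O(1/\ell))n$. It remains to exhibit a lifted solution for these budgets.

On affine functions of $y$ alone, let $\langle g,g'\rangle$ be the expectation of $gg'$ when the $y_i$ are independent bits of mean $p$. Make $x_{ij}$ null for $i\notin N_j$. For $i\in N_j$, set $\langle x_{ij},1\rangle=1/\ell$ and

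$$\langle x_{ij},y_h\rangle=\begin{cases}1/\ell&\text{if }h=i,\\ a&\text{if }h\in N_j\setminus\{i\},\\ p/\ell&\text{if }h\notin N_j.\end{cases}$$

For $i\in N_j$ and $h\in N_k$, where possibly $j=k$, put $J=N_j\cap N_k$ and set

$$\langle x_{ij},x_{hk}\rangle=\begin{cases}1/\ell&\text{if }i=h,\\ 1/(\ell(\ell-|J|))&\text{if }i\notin J\text{ and }h\notin J,\\ 0&\text{otherwise.}\end{cases}$$

These values define a symmetric form with $\langle1,1\rangle=1$ and $\langle y_i,y_i\rangle=\langle y_i,1\rangle$. Summing them over $i\in N_j$ shows that $1-\sum_ix_{ij}$ is null. Hence $\lambda_c-c(z)$ is null too. For $i\notin N_j$, the function $y_i-x_{ij}$ has the same products as $y_i$. Products among $1$, $y_i$, and $1-y_i$ are clearly nonnegative. Three kinds of products remain.

*Case a: $x_{ij}$ or $y_i-x_{ij}$, with $i\in N_j$, against $1$, $y_h$, or $1-y_h$.* We need

$$0\le\langle x_{ij},y_h\rangle\le1/\ell,\qquad 0\le\langle y_i-x_{ij},y_h\rangle\le\epsilon.$$

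The first is immediate. The second product takes the values $\epsilon$, $p^2-a$, and $p\epsilon$, all of which lie in $[0,\epsilon]$.

*Case b: $x_{ij}$ or $y_i-x_{ij}$ against $x_{hk}$ or $y_h-x_{hk}$, with $i\in N_j$ and $h\in N_k$.* Write

$$Z=\langle x_{ij},x_{hk}\rangle,\quad u=\langle x_{ij},y_h\rangle,\quad u'=\langle y_i,x_{hk}\rangle,\quad Y=\langle y_i,y_h\rangle.$$

The four products are $Z$, $u-Z$, $u'-Z$, and $Y-u-u'+Z$. The table shows that all are nonnegative. Its last row arises only for $j\ne k$, where (7) applies.

| Position of $i,h$ | $Z$ | $u,u'$ (in some order) | $Y-u-u'+Z$ |
|---|---|---|---|
| $i=h$ | $1/\ell$ | $1/\ell,\ 1/\ell$ | $\epsilon$ |
| distinct, both in $J$ | $0$ | $a,\ a$ | $p^2-2a$ |
| exactly one in $J$ | $0$ | $a,\ p/\ell$ | $p\epsilon-a$ |
| neither in $J$ | in $[1/\ell^2,\ p/\ell]$ | $p/\ell,\ p/\ell$ | at least $\epsilon^2$ |

*Case c: the opening budget.* The function $\lambda_f-f(z)$ is a positive multiple of $g_0=K-\sum_hy_h$. The product $\langle g_0,g_0\rangle$ is the expectation of a square, so it is nonnegative.

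For any other $g\in\mathcal G$, we have $\langle g,y_h\rangle=p\langle g,1\rangle$ for all but at most $\ell$ facilities $h$. For the exceptions, $\langle g,y_h\rangle\le\langle g,1\rangle$, because $\langle g,1-y_h\rangle\geq0$. Thus

$$\langle g,g_0\rangle\ge(K-mp-\ell)\langle g,1\rangle=0.$$

The form is therefore a lifted solution, and

$$\Gamma(\ell^3)\ge\frac{\alpha_*^2-O(1/\ell)}{\alpha_*+O(1/\ell)}=\alpha_*-O(1/\ell).\qquad∎$$
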